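# A SHORT JUSTIFICATION OF THE PARAMETRIC METHOD FOR SEMI-DEFINITE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof that the parametric method of Grigoriadis and Ritter, after finitely many steps, either solves a semi-definite quadratic program or shows that it has no optimal solution. A single bilinear identity yields the sign of the pivot, the validity of the double pivot, and both tests for failure. Ties are settled by counting vanishing determinants of order two. No rank, feasibility, boundedness or non-degeneracy assumption is made. Arithmetic is exact, and each perturbation used to break a tie, whose size the original paper leaves open, is required to avoid finitely many values.

## 1. INTRODUCTION

Let $C$ be a symmetric positive semi-definite $(n,n)$-matrix, $A$ an $(m,n)$-matrix, $c$ an $n$-vector and $b$ an $m$-vector. By QP we mean the problem of maximizing

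$$Q(x)=c'x-\tfrac12x'Cx \tag{1.1.1}$$

subject to

$$Ax\le b,\qquad x\ge0. \tag{1.1.2}$$

Grigoriadis and Ritter [9] shift $c$ and $b$ until the origin is optimal, and then follow the optimum as the shift is removed. Their main result, Theorem 3, states that this process ends with an optimal solution or with the information that none exists. The proof rests on four lemmas, one of them proved elsewhere, and two further theorems. It counts bases as though the direction of the shift were fixed, although their rule for ties changes that direction.

The shortest earlier arguments known to us belong to complementary pivoting, which goes back to Lemke [10] and Graves [8]; see [6, Section 4.5] and [11, Chapter 4]. One shows that principal pivots preserve semi-definiteness, deduces that a zero diagonal entry makes its row the negative of its column, and reads the required signs from the formulas for a block pivot. Ties are resolved by lexicographic ordering, a form of the perturbation of Charnes [5], or by a least-index rule [4]. Best [3] treats parametric quadratic programs directly, case by case, and Arseneau and Best [1] resolve ties through an auxiliary quadratic program. The recent analyses [2] and [13] assume definiteness together with non-degeneracy or independence conditions.

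The proof below works with one null vector of the original equations. It needs no transformed tableau, block inverse or lexicographic invariant. It uses neither duality nor the necessity of the Kuhn-Tucker conditions, and it treats the two kinds of double pivot in [9] together.

The ingredients have clear antecedents. Part A of Lemma 1 is the row-column relation just mentioned, written without a tableau. The rest of that lemma is close to Propositions 2.2–2.4 of Forsgren, Gill and Wong [7]. Changing the shift during the computation is proposed in [9, Remark 3.1], and related devices appear in [12]. Our contribution is a shorter route through these ideas: one two-term relation, (5.2), settles the whole double pivot, and a count of determinants bounds the number of changes of the shift.

Section 2 fixes the notation and section 3 states the algorithm. Section 4 matches that statement with the procedures of [9]. The proof occupies section 5.

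## 2. THE PROBLEM

For vectors $d,f$ and a parameter $\theta\ge0$, consider the equations

$$Cx+A'u-v=c+\theta d, \tag{2.1.1}$$

$$Ax+y=b+\theta f. \tag{2.1.2}$$

We abbreviate them as $Gs=q+\theta p$, where $s=(x,y,v,u)$, $q=(c,b)$ and $p=(d,f)$. The matrix $G$ has $N=n+m$ rows and $2N$ columns $G_i$. The components of $x,y$ are called *primal* and those of $v,u$ *dual*. We pair $x_j$ with $v_j$ and $y_j$ with $u_j$, and write $i^*$ for the partner of an index $i$.

If $s\ge0$ solves (2.1) for $\theta=0$ and $v'x=u'y=0$, then $x$ is optimal for QP. Indeed, $x$ is feasible, and every feasible $z$ satisfies

$$Q(z)-Q(x)\le(c-Cx)'(z-x)=(A'u-v)'(z-x)=u'(Az-b)-v'z\le0. \tag{2.2}$$

A *basis* is a set $B$ of $N$ indices whose columns are linearly independent. It is *complementary* if it contains one index from each pair. Let

$$\beta(\theta)=\alpha+\theta\pi$$

be the unique solution of (2.1) supported on $B$, that is, vanishing outside $B$. The vector $\alpha$ does not depend on $p$, and $\pi$ is linear in $p$. We call $B$ *feasible at* $\theta$ if $\beta(\theta)\ge0$.

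If $B$ is feasible at some $\theta\ge0$, let $t(B)$ be the least such $\theta$. When $t=t(B)>0$, some component of $\beta$ changes sign at $t$. Thus there is an index $r\in B$ with

$$\beta_r(t)=0,\qquad \alpha_r<0. \tag{2.3}$$

Such an index is called *blocking*.

Given a complementary basis $B$ and $r\in B$, let $h=(\hat x,\hat y,\hat v,\hat u)$ be the unique vector such that

$$Gh=0,\qquad h_{r^*}=1,\qquad h\text{ is supported on }B\cup\{r^*\}. \tag{2.4}$$

Every null vector of $G$ supported on $B\cup\{r^*\}$ is a multiple of $h$. Replacing $i\in B$ by $r^*$ gives a basis exactly when the pivot element $-h_i$ is non-zero.

## 3. THE ALGORITHM

**Step 0.** Put $d_j=-1$ if $c_j\ge0$ and $d_j=0$ otherwise. Put $f_j=1$ if $b_j\le0$ and $f_j=0$ otherwise. Let $B$ consist of the indices of $y$ and $v$. This complementary basis is feasible for all large $\theta$.

**Step 1.** Let $t=t(B)$. If $t=0$, stop and return the $x$-part of $\alpha$. Otherwise choose a blocking index $r$.

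**Step 2.** While some $i\in B\setminus\{r\}$ has $\beta_i(t)=0$, replace $p$ by $p+\varepsilon G_i$, with $\varepsilon>0$ as in Remark 3.1. We call this a *repair*. It adds $\varepsilon\theta$ to $\beta_i(\theta)$ and changes no other component, so $t$ and $r$ remain valid.

**Step 3.** Compute $h$ from (2.4). If $h_r\ne0$, replace $r$ by $r^*$ and go to Step 1.

**Step 4.** If $h_r=0$ and $h\ge0$, stop and report that QP has no optimal solution.

**Step 5.** Otherwise choose an index $\sigma$ attaining

$$\lambda=\min\{\beta_i(t)/(-h_i)\ :\ h_i<0\}. \tag{3.1}$$

Replace $r,\sigma$ by $r^*,\sigma^*$ and go to Step 1.

**Remark 3.1.** For a basic $y_j$ a repair increases $f_j$, and for a basic $v_j$ it decreases $d_j$, as prescribed in [9]. The size of the change is not specified there, and we fix it as follows. Consider the determinants

$$\Delta(B,r,i)=\alpha_r\pi_i-\alpha_i\pi_r, \tag{3.2}$$

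taken over all complementary bases $B$ and all distinct $r,i\in B$. They are finitely many linear functions of $p$. *We require that a repair turn no non-zero determinant into zero.*

Each non-zero determinant excludes at most one value of $\varepsilon$. Hence every sufficiently small $\varepsilon>0$ is admissible, and a value drawn uniformly from $(0,1)$ is admissible with probability one. We make no claim about the excluded values.

## 4. COMPUTATIONAL ASPECTS

The description in [9] is longer because it distinguishes the types of variables and stores only part of the basis. It performs the same exchanges, as we now check.

**The two procedures for a zero pivot.** Suppose $h_r=0$.

If $r$ is dual (Case I of [9]), then $h$ has only primal components, by Lemma 1 below. The direction of the "Search Procedure" is $-\hat x$. Its three ratio tests together form (3.1), with the sign of the step length reversed, and an infinite step means $h\ge0$.

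If $r$ is primal (Case II), then $h$ has only dual components. The equation $A'\hat u-\hat v=0$ expresses the normal of the blocking constraint in terms of the active normals, with coefficients $-h_i$. These are the coefficients used by the "Constraint Replacement Procedure", whose two outcomes are Steps 4 and 5.

In both cases Step 5 is executed as two ordinary pivots. Lemma 2 shows that either order is possible.

**The reduced basis.** When $m>n$, only $n+1$ rows of $A$ are stored, including all rows $j$ for which $u_j$ is basic. Every other row has a basic slack which occurs in no other equation, so its components of $\beta$ and $h$ are recovered by substitution. Before such a row becomes active, it is swapped with a stored row whose slack is basic. A row of this kind always exists: the columns of $u$ lie in an $n$-dimensional subspace, so at most $n$ of them belong to a basis.

## 5. THEORETICAL JUSTIFICATION OF THE METHOD

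For $s=(x,y,v,u)$ and $h=(\hat x,\hat y,\hat v,\hat u)$, put

$$\langle s,h\rangle=\sum_{i=1}^{2N}s_ih_{i^*}=x'\hat v+v'\hat x+y'\hat u+u'\hat y .$$

Suppose $Gh=0$ and $Gs=(g_1,g_2)$. Substitute $\hat v=C\hat x+A'\hat u$, $\hat y=-A\hat x$, $v=Cx+A'u-g_1$ and $y=g_2-Ax$. The terms containing $A$ cancel, leaving

$$\langle s,h\rangle=2x'C\hat x+\hat u'g_2-\hat x'g_1. \tag{5.1}$$

**Lemma 1.** *Let $B$ be a complementary basis, let $r\in B$, and define $h$ by (2.4). Then $h_r\ge0$. If $h_r=0$, then $C\hat x=0$ and the following hold.*

*A) $\langle s,h\rangle=0$ whenever $Gs=0$, and $\langle s,h\rangle=\beta_r(\theta)$ whenever $Gs=q+\theta p$.*

*B) The non-zero components of $h$ are all primal or all dual, according as $r^*$ is primal or dual.*

**Proof.** The only pair contained in $B\cup\{r^*\}$ is $\{r,r^*\}$. Therefore

$$\langle h,h\rangle=2h_r,\qquad \langle\beta(\theta),h\rangle=\beta_r(\theta).$$

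Taking $s=h$ in (5.1) gives $h_r=\hat x'C\hat x\ge0$.

If $h_r=0$, semi-definiteness gives $C\hat x=0$. By (5.1), $\langle s,h\rangle$ then depends only on $Gs$, which proves A. Moreover, $(\hat x,\hat y,0,0)$ and $(0,0,\hat v,\hat u)$ are now both null vectors of $G$. The one that vanishes at $r^*$ is supported on $B$, and so is zero. This proves B. ∎

**Lemma 2.** *Let $B$ be a complementary basis with $t=t(B)>0$, and let $r$ be blocking. The exchange in Step 3 or Step 5 gives a complementary basis $\bar B$ which is feasible at $t$. Its solution $\bar\beta(\theta)=\bar\alpha+\theta\bar\pi$ has an entering index $e$ with*

$$\bar\beta_e(t)=0,\qquad\bar\alpha_e>0.$$

*In Step 5, replacing only $r$ by $\sigma^*$, or only $\sigma$ by $r^*$, also gives a basis.*

**Proof.** In Step 3 we have $h_r>0$ by Lemma 1. Thus $\bar B$ is a basis and

$$\bar\beta(\theta)=\beta(\theta)-\frac{\beta_r(\theta)}{h_r}\,h .$$

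By (2.3), $\bar\beta(t)=\beta(t)\ge0$, and $e=r^*$ has the stated properties.

In Step 5 we have $h_r=0$ and $h_\sigma<0$, so $\sigma\in B\setminus\{r\}$. For any $s$ supported on $B\cup\{r^*,\sigma^*\}$, only the pairs of $r$ and $\sigma$ contribute to $\langle s,h\rangle$. Hence

$$\langle s,h\rangle=s_r+h_\sigma s_{\sigma^*}. \tag{5.2}$$

Let such an $s$ be a null vector of $G$ with $s_r=0$. Lemma 1A and (5.2) give $s_{\sigma^*}=0$, so $s$ is a multiple of $h$. It is therefore zero if either $s_\sigma=0$ or $s_{r^*}=0$. This shows that $\bar B$ and $(B\setminus\{r\})\cup\{\sigma^*\}$ are bases. The set $(B\setminus\{\sigma\})\cup\{r^*\}$ is a basis because $h_\sigma\ne0$.

The vector $\beta(t)+\lambda h$ is non-negative by (3.1), solves (2.1) at $t$, and vanishes at $r$ and $\sigma$. It is thus supported on $\bar B$ and equals $\bar\beta(t)$. Finally, Lemma 1A and (5.2), applied to $s=\bar\beta(\theta)$, give

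$$\bar\beta_{\sigma^*}(\theta)=\beta_r(\theta)/h_\sigma .$$

By (2.3), $e=\sigma^*$ has the stated properties. ∎

**Theorem** (Theorem 3 of [9]). *Let $C$ be symmetric positive semi-definite and let $A,b,c$ be arbitrary. Suppose that the repairs satisfy Remark 3.1. However the indices are chosen, the algorithm stops after finitely many steps with one of two outcomes:*

*a) in Step 1, with an optimal solution of QP;*

*b) in Step 4, in which case QP has no optimal solution. More precisely, QP is infeasible if $r$ is primal, and infeasible or unbounded if $r$ is dual.*

**Proof.** By Lemma 2, every step is defined, and Step 1 always receives a complementary basis that is feasible at some $\theta\ge0$.

*Finiteness.* Before a repair we have $\beta_r(t)=\beta_i(t)=0$, so $\Delta(B,r,i)=0$. After it, $\Delta(B,r,i)=\varepsilon\alpha_r\ne0$. Each repair therefore lowers the number of vanishing determinants (3.2), and there are only finitely many repairs.

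After the last repair, if any, $p$ is fixed and $t(B)$ depends on $B$ alone. Each exchange gives $t(\bar B)\le t$ by Lemma 2. Suppose equality held. The blocking index chosen for $\bar B$ would differ from $e$, since $\bar\alpha_e>0$. As $\bar\beta_e(t)=0$, Step 2 would then make another repair, which is impossible. Hence $t(B)$ decreases strictly, no basis recurs, and the algorithm stops.

*Correctness.* In Step 1 the vector $\alpha$ is non-negative, is supported on a complementary basis, and satisfies $G\alpha=q$. Thus (2.2) gives a).

In Step 4 we have $h\ge0$ and $C\hat x=0$. Taking $s=\alpha$ in (5.1) and Lemma 1A gives

$$\hat u'b-\hat x'c=\alpha_r<0 .$$

If $r$ is primal, Lemma 1B gives $\hat x=0$, so $A'\hat u=\hat v\ge0$ and $\hat u'b<0$. A feasible $z$ would satisfy $0\le\hat u'Az\le\hat u'b<0$, so there is none.

If $r$ is dual, Lemma 1B gives $\hat u=0$, so $c'\hat x>0$. Also $\hat x\ge0$ and $A\hat x=-\hat y\le0$. For any feasible $z$, the points $z+\mu\hat x$ with $\mu\ge0$ are therefore feasible, and

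$$Q(z+\mu\hat x)=Q(z)+\mu c'\hat x\to\infty\qquad(\mu\to\infty).$$

This proves b). ∎

**Remark 5.1.** Lemma 2 does not assume that ties are absent. The proof needs a repair only when an exchange has failed to lower $t$, and then a repair of the index $e$ suffices. All other repairs may be omitted. In particular, one may pivot first and, if $t$ has not decreased, raise the new basic variable afterwards. This is the order used in [9] for ties among the components of $x$ or $u$.

**Remark 5.2.** Step 0 serves only to supply a complementary basis feasible at some $\theta\ge0$. The theorem therefore holds for any such starting basis and any $d,f$, including an optimal basis of a problem with different $c$ and $b$.
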